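# Lower Bounds on Forks, Parameters and Side Constraints in Flow Formulations of Linear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen and Megiddo reduced linear programming to circulation with fixed forks, and gave strongly polynomial algorithms for a fixed number of forks or parameters. We ask how many forks, parameters or side constraints can be saved by enlarging the network, if its flows must map affinely onto the given feasible set. Arbitrary capacities and gains are allowed. For every $\varepsilon>0$ there are instances with $M$ forks for which every such network with at most $(1-\varepsilon)M$ forks or parameters, and no side constraints, has $2^{\Omega(M)}$ edges. For an explicit system with $2M$ nonnegative variables and at most $\sqrt M/8$ parameters, the least size needed to save $t$ parameters without side constraints is $M^{\Theta(t)}$, once $t$ exceeds an absolute constant. The same bound holds for saving $t$ side constraints in a generic system, if the equations and the parameters allowed number at most $\sqrt M-1$ together.

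## 1. Introduction

A system of linear equations and inequalities is called a *formulation* of a polyhedron $P$ if some affine map takes its solution set onto $P$. Any linear function on $P$ can then be optimized by solving a linear program over that system. Formulations that consist mostly of a flow network are of particular use, since they admit special algorithms.

Cohen and Megiddo [4] studied networks with *forks*, that is, vertices that split or merge flow in a prescribed ratio. They reduced linear programming to finding a nontrivial circulation in a bipartite network with forks (the Bipartite Fixed Forks problem). The last step of their reduction [4, Proposition 3.6] is a formulation of a cone $\{x\ge0 : Ax=0\}$ with one fork for each column of $A$. They also treated forks as parameters of an ordinary flow problem, and obtained strongly polynomial algorithms when the number of parameters is fixed. Norton, Plotkin and Tardos [12] gave related algorithms for a fixed number of additional variables or constraints.

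Strongly polynomial algorithms have since been found for minimum-cost generalized flow [5], and one for general linear programming was announced by OpenAI in 2026 (see [11]). These results leave open how much of a linear program a network can express. In particular, a larger network might need far fewer forks than the one built in [4]. We study this question in the following model.

**Definition 1.1** [Flow Formulation] A *flow formulation* of $P$ of *size* $m$, with $d$ *parameters* and $c$ *side constraints*, is a formulation of $P$ of the form
$$Nz+E\lambda=b,\qquad Dz+E'\lambda=b',\qquad z\in\mathbb R^m_+,\quad \lambda\in\mathbb R^d ,$$
where each column of $N$ has at most two nonzero entries and $D$ has $c$ rows. The real coefficients and the affine map are otherwise arbitrary.

**Remark 1.2** The definition covers networks with gains whose supplies and bounds $\ell_e\le x_e\le u_e$ are affine in $\lambda$. Put $z_e=x_e-\ell_e$ and $z'_e=u_e-x_e$, and add the row $z_e+z'_e=u_e-\ell_e$. Express $x_e$ by $z_e$ in the row of its tail and by $z'_e$ in the row of its head. (If $u_e=\infty$, use $z_e$ in both.) An inequality on $\lambda$ takes one slack column. A fork, or any class of edges whose flows have fixed ratios, takes one parameter [4, Proposition 4.18]. The size is linear in the number of edges and inequalities.

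The closest earlier work is that of Fiorini and Pashkovich [8]. They proved exponential lower bounds for networks with no capacities, gains, parameters or side constraints, and asked for bounds in the capacitated case. The lower bounds for unrestricted formulations [7, 13] apply to our model, but they say nothing about polyhedra that already have small descriptions. The bounds on the complexity of central paths in [1, 5] distinguish generalized flow from general linear programming, by means of examples with very large coefficients. Trade-offs between size and the number of *integer* variables appear in [9]. We know of no earlier result that separates small linear programs from networks with a growing number of parameters or side constraints.

Our first result shows that, in general, not even a constant fraction of the forks in [4, Proposition 3.6] can be saved with a network of subexponential size.

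**Theorem 1.3** *For every $\varepsilon\in(0,1)$ there is a $\gamma>0$ such that the following holds for infinitely many $M$. There is an instance of Bipartite Fixed Forks with $M$ forks, each splitting its flow into two equal parts, such that every flow formulation of its cone of circulations with at most $(1-\varepsilon)M$ parameters and no side constraints has size at least $2^{\gamma M}$.*

The other two results give the price of saving $t$ parameters or $t$ side constraints. For a subspace $C\subseteq\mathbb R^M$, let
$$P(C)=\{(u,v)\in\mathbb R^M_+\times\mathbb R^M_+ : u-v\in C\}.$$
This cone has a flow formulation of size $2M$ with $\dim C$ parameters. It has another of size $2M$ with $M-\dim C$ side constraints.

**Theorem 1.4** *Let $M$ be prime and let $1\le t\le n\le M/8$. Let $C$ be the real column space of the $M\times n$ matrix $G$ with entries $G_{ij}=(i^{j-1}\bmod M)$. The least size $m$ of a flow formulation of $P(C)$ with $n-t$ parameters and no side constraints satisfies*
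$$\frac1{7\sqrt M}\left(\frac M{8n}\right)^{(t-3)/6}\le m\le 2\,(tM^2)^t .$$

For $n\le\sqrt M/8$ this gives $M^{(t-9)/12}/7\le m\le 2M^{3t}$. The upper bound comes from a construction that applies to every integer matrix of full column rank (Proposition 4.2).

**Theorem 1.5** *Let $M>3k$. For all $A\in\mathbb R^{k\times M}$ outside the zero set of some nonzero polynomial, all $1\le t\le k$ and all $0\le d<M-3k$, every flow formulation of $P(\ker A)$ with $d$ parameters and $k-t$ side constraints has size at least*
$$\frac1{2\sqrt{M+2}}\left(\frac{M-2k}{d+k+1}\right)^{t/12}.$$
*Size $(2M)^{t+1}$ suffices, even with no parameters.*

If $d+k+1\le\sqrt M$ and $t$ exceeds an absolute constant, the least size is again $M^{\Theta(t)}$. The theorem also applies when $M/k$ is a constant of at least $8/\varepsilon$. In that case a formulation of size $2^{o(M)}$ needs more than $(1-\varepsilon)M$ parameters or more than $(1-\varepsilon)k$ side constraints.

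The lower bounds are unconditional. They concern exact formulations of the whole feasible set, and do not apply to reductions that preserve only feasibility or one optimal value.

In Section 2 we prove a combinatorial property of all flow formulations. In Section 3 we derive Theorem 1.3 from it. Section 4 contains the proofs of Theorems 1.4 and 1.5.

## 2. A small flow formulation yields few witnesses

In this section we show that a small flow formulation gives a short list of large sets of coordinates, called witnesses, such that the support of every sufficiently rich face contains a witness. Two ingredients come from [8]: making the projection nonnegative (see also [16]), and stopping a path midway to record its support. Here the argument is applied to differences of solutions, so the partial sums have both signs and may cancel. We control them by using subspaces that contain no sparse nonzero vectors.

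Write $[M]=\{1,\dots,M\}$. The *weight* of a vector is the size of its support. Let $P$ be a polyhedron with $0\in P\subseteq P(C)$. For $X\subseteq[M]$, define
$$r(X)=\dim\operatorname{span}\{u-v : (u,v)\in P,\ \operatorname{supp}u\cup\operatorname{supp}v\subseteq X\}.$$
If $P=P(C)$, this is the dimension of the space of vectors of $C$ supported in $X$.

Fix a flow formulation of $P$ as in Definition 1.1. Delete every variable $z_e$ that vanishes in all solutions. This does not increase the size, and afterwards some solution has $z>0$.

Each coordinate of $(u,v)$ is a nonnegative affine function on the solution set. By Farkas' lemma it equals $y^Tz+y_0$ there, for some $y\ge0$ and $y_0\ge0$. Since $0\in P$, we have $y_0=0$. Hence $u=Y^+z$ and $v=Y^-z$ for nonnegative matrices $Y^+,Y^-$. Let $Y=Y^+-Y^-$, denote its columns by $y_e$, and put
$$F(X)=\{e : \operatorname{supp}y_e\subseteq X\},\qquad V(X)=\{Yz : Nz=0,\ \operatorname{supp}z\subseteq F(X)\}.$$
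In the definition of $V(X)$, the vector $z$ may have entries of either sign. The subspace $V(X)$ grows with $X$, and its vectors are supported in $X$.

**Proposition 2.1**

(i). *For every $X$, we have $\dim V(X)\ge r(X)-d$.*

(ii). *The subspace $V([M])\cap C$ has codimension at most $c$ in $V([M])$.*

*Proof:* Let $(z,\lambda)$ be a solution whose image $(u,v)$ is supported in $X$. If $z_e>0$, then by nonnegativity the $e$th columns of $Y^+$ and $Y^-$ are supported in $X$. Thus $\operatorname{supp}z\subseteq F(X)$. This applies in particular to a solution with image $0$. Subtracting that solution, we see that $u-v$ is the image under $(z,\lambda)\mapsto Yz$ of an element of
$$\{(z,\lambda) : Nz+E\lambda=0,\ \operatorname{supp}z\subseteq F(X)\}.$$
The image of this space therefore has dimension at least $r(X)$. Imposing $\lambda=0$ lowers the dimension by at most $d$, which proves (i).

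Let $(z^*,\lambda^*)$ be a solution with $z^*>0$. If $Nz=0$ and $Dz=0$, then $(z^*+\eta z,\lambda^*)$ is a solution for small $\eta>0$. Both $Yz^*$ and $Y(z^*+\eta z)$ lie in $C$, so $Yz\in C$. Since $D$ has $c$ rows, (ii) follows. ∎

We say that a column *meets* the rows in which it is nonzero. A pair $(e,I)$ is *admissible* in either of two cases:

- $e$ is a zero column of $N$ and $I=\emptyset$;
- $I=\{a,s\}$, where $a$ is a row met by column $e$ and $s$ is any nonzero row of $N$, possibly $a$ itself.

There are at most $2m$ nonzero rows, and hence at most $4m^2$ admissible pairs.

**Proposition 2.2** *If $Nz=0$, there is a sequence $0=z^0,z^1,\dots,z^\ell=z$ with the following property. For each $j<\ell$ there is an admissible pair $(e,I)$ with $e\in\operatorname{supp}z$, such that $z^{j+1}-z^j$ is supported in $\{e\}$ and $Nz^j$ is supported in $I$.*

*Proof:* First add, one at a time, the entries of $z$ that belong to zero columns. Next form a graph whose vertices are the rows met by the remaining columns of $\operatorname{supp}z$. Its edges are those columns that meet two rows. Each remaining column belongs to one component, and the part of $z$ in each component lies in $\ker N$. We may therefore treat the components one after another.

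Fix a component and a spanning tree of it with root $s$. Let $\delta_a$ be the unit vector of row $a$. For every vertex $a$ and scalar $\alpha$ there is a vector $p(a,\alpha)$, supported on the tree path from $s$ to $a$, such that $Np(a,\alpha)-\alpha\delta_a$ is supported in $\{s\}$. Its entries are determined successively, starting from $a$.

Process in turn each column $f$ of the component that is not in the tree. Write $z_fN_{\bullet f}=\alpha\delta_a+\beta\delta_b$, where $f$ meets $a$ and $b$. If $f$ meets only one row, take $b=a$ and $\beta=0$. Add to the current vector, one entry at a time,

(i). the entries of $p(a,-\alpha)$, in order from $s$ to $a$;

(ii). the entry $z_f$;

(iii). the entries of $p(b,-\beta)$, in order from $b$ to $s$.

Before each addition, the image of the current vector under $N$ is supported on $s$ and the vertex reached so far. That vertex is met by the column about to be added. After (iii), the image is again supported in $\{s\}$.

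When all $f$ have been processed, the current vector differs from $z$ on this component by a vector that is supported on the tree and whose image is supported in $\{s\}$. Removing leaves other than $s$ one by one shows that this difference is zero. ∎

**Proposition 2.3** *Let $X_0\subseteq[M]$ and $w\ge0$. Suppose that*

(i). *every nonzero vector of $V(X_0)$ has weight greater than $w$, and*

(ii). *in every subspace of $\mathbb R^M$ that contains $V(X_0)$ with codimension at most two, the vectors of weight at most $w$ have at most $\Lambda$ distinct supports.*

*Then there are at most $4m^2\Lambda$ sets, called witnesses, each of size greater than $w$, such that every $X\subseteq X_0$ with $r(X)>d$ contains a witness.*

*Proof:* For an admissible pair $(e,I)$, the space
$$V_I=\{Yz : \operatorname{supp}z\subseteq F(X_0),\ \operatorname{supp}Nz\subseteq I\}$$
contains $V(X_0)$ with codimension at most two. For each $x\in V_I$ of weight at most $w$, declare $\operatorname{supp}x\cup\operatorname{supp}y_e$ a witness if its size exceeds $w$. This gives at most $4m^2\Lambda$ sets.

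Let $X\subseteq X_0$ and $r(X)>d$. By Proposition 2.1 there is a $z\in\ker N$, supported in $F(X)$, with $Yz\ne0$. By (i), the weight of $Yz$ exceeds $w$. In the sequence of Proposition 2.2, take the first $j$ such that $Yz^{j+1}$ has weight greater than $w$, and let $(e,I)$ be the corresponding pair.

The vector $Yz^j$ lies in $V_I$ and has weight at most $w$. The set $\operatorname{supp}Yz^j\cup\operatorname{supp}y_e$ contains $\operatorname{supp}Yz^{j+1}$, so it is a witness. It lies in $X$, because the sequence uses only columns of $F(X)$. ∎

**Remark 2.4** The vectors of a subspace of dimension at most two have at most $M+2$ supports. Indeed, outside the origin and at most $M$ lines, they all have the same support.

Suppose now that every nonzero vector of $V(X_0)$ has weight greater than $3w$. In a subspace as in (ii), any three vectors of weight at most $w$ have a nontrivial combination in $V(X_0)$, and this combination must be zero. These vectors thus span at most two dimensions, and Proposition 2.3 applies with $\Lambda=M+2$.

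## 3. Fixed Forks has no small formulation with substantially fewer forks

In this section we prove Theorem 1.3. The instance has a set $U$ of $n$ ordinary vertices and $M=Kn$ forks. Each $a\in U$ is the *tail* of $K$ forks. A fork receives flow from its tail and sends half of it to each of two distinct *heads* in $U\setminus\{a\}$.

A circulation is determined by the vector $x$ of flows entering the forks. The circulations form the cone $\{x\ge0 : Ax=0\}$, where a fork with tail $a$ and heads $b,b'$ has the column $\delta_a-\frac12\delta_b-\frac12\delta_{b'}$. We apply Section 2 with $C=\ker A$ and $P=\{(x,0) : x\in C,\ x\ge0\}$.

Fix an integer $K\ge4/\varepsilon$ such that $\mathrm eK(1-\varepsilon/2)^{2K-3}\le1/4$, and let $\beta=(4\mathrm e\,2^K)^{-3}$. A fork is *inside* $S\subseteq U$ if its tail and both heads lie in $S$. Proposition 3.1 chooses the heads. Proposition 3.2 shows that $C$ has no sparse nonzero vectors, by the argument familiar from expander codes [14]. Proposition 3.3 provides many faces of large dimension.

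**Proposition 3.1** *For every $n\ge3$ the heads can be chosen so that every nonempty $S\subseteq U$ satisfies the following.*

(i). *If at least $2|S|/3$ forks are inside $S$, then $|S|>\beta n$.*

(ii). *If every vertex of $S$ is the tail of at least $K-1$ forks inside $S$, then $|S|>(1-\varepsilon/2)n$.*

*Proof:* Choose the pairs of heads independently and uniformly. If $|S|=k$, a fork with tail in $S$ is inside $S$ with probability at most $(k/n)^2$. Since $\binom nk\le(\mathrm en/k)^k$, the probability that (i) fails is at most
$$\sum_{1\le k\le\beta n}\binom nk2^{Kk}\left(\frac kn\right)^{4k/3}\le\sum_{k\ge1}\left(\mathrm e\,2^K\beta^{1/3}\right)^k=\frac13 .$$
The probability that (ii) fails is at most
$$\sum_{1\le k\le(1-\varepsilon/2)n}\binom nkK^k\left(\frac kn\right)^{2(K-1)k}\le\sum_{k\ge1}\left(\mathrm eK(1-\varepsilon/2)^{2K-3}\right)^k\le\frac13 .$$
Hence some choice satisfies both. ∎

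Fix such a choice.

**Proposition 3.2** *Every nonzero $x\in C$ has weight greater than $2\beta n/3$.*

*Proof:* Let $S$ be the set of tails and heads of the forks in $\operatorname{supp}x$. Since $Ax=0$, each vertex of $S$ belongs to at least two of these forks. Thus $3|\operatorname{supp}x|\ge2|S|$, and Proposition 3.1(i) gives $|S|>\beta n$. ∎

**Proposition 3.3** *If $X$ is obtained from the set of all forks by deleting one fork at each tail, then $r(X)>(1-\varepsilon)M$.*

*Proof:* Consider the Markov chain on $U$ that chooses uniformly one of the $K-1$ remaining forks at the current vertex, and moves to a uniformly chosen head of it. Let $S$ be a recurrent class. All remaining forks with tail in $S$ are inside $S$, so $|S|>(1-\varepsilon/2)n$ by Proposition 3.1(ii).

Take the stationary distribution of this class, and divide the mass of each vertex equally among its remaining forks. The result is a circulation that is positive on exactly $(K-1)|S|$ forks of $X$. Any vector of $C$ supported on these forks can be scaled down and added to it without losing nonnegativity. The columns of these forks have rank at most $|S|$. Therefore
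$$r(X)\ge(K-2)|S|>(1-2/K)(1-\varepsilon/2)M\ge(1-\varepsilon)M .\qquad∎$$

*Proof of Theorem 1.3:* Consider a flow formulation with $d\le(1-\varepsilon)M$ and $c=0$. By Proposition 2.1(ii), $V([M])\subseteq C$. By Proposition 3.2, Remark 2.4 applies with $X_0=[M]$ and $w=2\beta n/9$. We obtain at most $4m^2(M+2)$ witnesses.

Form $X$ by deleting a uniformly random fork at each tail, independently. By Proposition 3.3, $X$ always contains a witness. A fixed witness that has $w_a$ forks with tail $a$ lies in $X$ with probability
$$\prod_{a\in U}(1-w_a/K)\le\exp(-w/K).$$
It follows that
$$4m^2(M+2)\ge\exp\left(\frac{2\beta M}{9K^2}\right).$$
Since $K$ and $\beta$ depend only on $\varepsilon$, the theorem holds for all large multiples $M$ of $K$. ∎

## 4. Trade-offs for parametric and constrained flow problems

Subsections 4.1 and 4.2 prove the two halves of Theorem 1.4. Subsection 4.3 proves Theorem 1.5.

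### 4.1. A lower bound for saving parameters

Let $G$ and $C$ be as in Theorem 1.4. Any $n$ rows of $G$ form a Vandermonde matrix modulo $M$, so they are linearly independent over the reals. Hence $\dim C=n$, and a nonzero vector of $C$ has fewer than $n$ zeros.

Put $\theta=(n/M)^{1/3}\le1/2$. Call a vector *light* if it has at least $2\theta M$ zeros. Since $n\le2\theta M$, no nonzero vector of $C$ is light. We replace Remark 2.4 by a double count in the manner of Johnson [10].

**Proposition 4.1** *If a subspace $C'\subseteq\mathbb R^M$ contains $C$ with codimension at most two, then its light vectors have at most $2\theta^{-2}(M+2)$ supports.*

*Proof:* Consider a family of $q$ light vectors of $C'$ in which every subfamily of at most three vectors is linearly independent. Any three members have a nonzero combination in $C$, so they have fewer than $n$ common zeros. Let $q_i$ be the number of members that vanish at coordinate $i$. The average of the $q_i$ is at least $2\theta q$. Writing $a_+=\max(a,0)$, we get by convexity
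$$M(2\theta q-2)_+^3\le\sum_i(q_i-2)_+^3\le\sum_iq_i(q_i-1)(q_i-2)\le nq^3 .$$
Thus $2\theta q-2\le\theta q$, that is, $q\le2/\theta$.

Take a maximal such family. Every light vector of $C'$ lies in the span of at most two of its members. The light vectors are therefore covered by at most $2\theta^{-2}$ subspaces of dimension at most two, each with at most $M+2$ supports. ∎

*Proof of the lower bound in Theorem 1.4:* Since $c=0$, we have $V([M])\subseteq C$. A subspace that contains $V([M])$ with codimension at most two thus lies in some $C'$ as in Proposition 4.1. Apply Proposition 2.3 with $X_0=[M]$, $w=(1-2\theta)M$ and $\Lambda=2\theta^{-2}(M+2)$.

Let $X$ be the complement of a uniformly random set of $t-1$ coordinates. Then $r(X)\ge n-t+1>d$, so $X$ contains a witness. A fixed witness misses fewer than $2\theta M$ coordinates, so it lies in $X$ with probability at most $(2\theta)^{t-1}$. Hence
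$$1\le4m^2\Lambda(2\theta)^{t-1}=32m^2(M+2)(2\theta)^{t-3}\le49\,m^2M\left(\frac{8n}M\right)^{(t-3)/3}.\qquad∎$$

### 4.2. Trading parameters for edges

The network below is the dual graph of a periodic arrangement of hyperplanes. Such arrangements are of the kind used in de Bruijn's multigrid method [3].

**Proposition 4.2** *Let $G$ be an $M\times n$ integer matrix of rank $n$, with entries of absolute value at most $B$, and let $C$ be its column space. For $1\le t\le n$, the cone $P(C)$ has a flow formulation with $n-t$ parameters, no side constraints, and size at most $2(M(tB+1))^t$. The network has no gains or capacities.*

*Proof:* Write $G=[H\ G']$, where $H$ has $t$ columns and rows $h_1,\dots,h_M$. We construct a digraph with vertex-edge incidence matrix $N_0$, together with nonnegative matrices $\Gamma$ and $\Omega$, such that
$$\Gamma\Omega=I,\qquad N_0\Omega H=0,\qquad \Gamma(\ker N_0)\subseteq\operatorname{im}H. \tag{1}$$

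For each $i$ with $h_i\ne0$, give *color* $i$ to the hyperplanes
$$\{\xi\in\mathbb R^t : h_i\xi=j+\eta_i\},\qquad j\in\mathbb Z .$$
Choose the shifts $\eta_i$ so that hyperplanes of different colors are distinct. The arrangement is invariant under $\mathbb Z^t$, and its cells are bounded because $H$ has rank $t$.

The vertices of the digraph are the cells modulo $\mathbb Z^t$. Its edges are the facets of cells modulo $\mathbb Z^t$, and loops are allowed. A facet $f$ of color $i$ joins the two cells that it separates, in the direction in which $h_i\xi$ increases. Put
$$\omega_f=\operatorname{vol}_{t-1}(f)/\|h_i\|_2 .$$
If $h_i=0$, add instead one edge $f$ of color $i$ between two new vertices, with $\omega_f=1$. For an edge $f$ of color $i$, let $\Gamma_{if}=1$ and $\Omega_{fi}=\omega_f$. All other entries of $\Gamma$ and $\Omega$ are zero.

We verify the three parts of (1).

(i). The hyperplanes of color $i$ are spaced $1/\|h_i\|_2$ apart. Their total $(t-1)$-volume modulo $\mathbb Z^t$ is thus $\|h_i\|_2$, so $\Gamma\Omega=I$.

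(ii). For $\mu\in\mathbb R^t$, the entry $(\Omega H\mu)_f$ is the flux of the constant vector field $\mu$ through the facet $f$, and is zero on the added edges. The total flux out of a bounded cell is zero, so $N_0\Omega H\mu=0$.

(iii). The space $\ker N_0$ is spanned by signed cycles, and these avoid the added edges. A cycle lifts to a walk from a cell to its translate by some $a\in\mathbb Z^t$. The signed number of times this walk crosses color $i$ is $h_ia$. Hence $\Gamma$ maps the cycle to $Ha$.

Now consider the system
$$N_0(z^+-z^-)=N_0\Omega G'\lambda,\qquad z^+,z^-\ge0,$$
with the map $(u,v)=(\Gamma z^+,\Gamma z^-)$. For any solution, $z^+-z^--\Omega G'\lambda$ lies in $\ker N_0$. By (1), $u-v-G'\lambda\in\operatorname{im}H$, so $(u,v)\in P(C)$. Conversely, suppose $u,v\ge0$ and $u-v=H\mu+G'\lambda$. Then $z^+=\Omega u$ and $z^-=\Omega v$ give a solution with image $(u,v)$.

It remains to count edges. At most $tB+1$ hyperplanes of each color meet the unit cube, so at most $L=M(tB+1)$ meet it in all. Every relatively open facet has a translate that meets the cube. Distinct facets that meet the cube lie in distinct facets of the finite arrangement of these hyperplanes. Each hyperplane of that arrangement is cut by the others into at most $L^{t-1}$ regions. Thus each color has at most $(tB+1)L^{t-1}$ edges, and the size is at most $2L^t$. ∎

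Taking $B=M-1$ gives the upper bound in Theorem 1.4.

### 4.3. Side constraints

With side constraints, $V([M])$ need not lie in $C$, and it may contain sparse vectors. We show that for a generic matrix all of them disappear when $2k$ coordinates are set to zero. The dimension count is of the kind Valiant [15] used for matrix rigidity.

**Proposition 4.3** *For all $A\in\mathbb R^{k\times M}$ outside the zero set of some nonzero polynomial, the following holds. For every $1\le t\le k$ and every $W\in\mathbb R^{t\times k}$ of rank $t$, the vectors of weight at most $t/2$ in $\ker(WA)$ span a space of dimension at most $2k$.*

*Proof:* Fix $t$ and put $h=2k+1$. Consider the semialgebraic set of triples $(W,Z,A)$ in which $W$ has rank $t$, the matrix $Z\in\mathbb R^{M\times h}$ has rank $h$ and columns of weight at most $t/2$, and $WAZ=0$.

The pairs $(W,Z)$ form a set of dimension at most $tk+ht/2$. For each pair, the linear map $A\mapsto WAZ$ is onto $\mathbb R^{t\times h}$, so its kernel has dimension $kM-ht$. The set of triples thus has dimension at most
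$$kM+t(k-h/2)<kM .$$
Projection and Zariski closure do not increase the dimension of a semialgebraic set [2, Section 2.8]. Hence some nonzero polynomial vanishes on every $A$ that occurs in a triple. Multiply these polynomials over $t=1,\dots,k$. ∎

*Proof of Theorem 1.5:* Let $A$ be as in Proposition 4.3. Consider a flow formulation of $P(\ker A)$ with $d$ parameters and $k-t$ side constraints. By Proposition 2.1(ii), the image of $V([M])$ under $A$ has dimension at most $k-t$. So $V([M])\subseteq\ker(WA)$ for some $W\in\mathbb R^{t\times k}$ of rank $t$.

The vectors of weight at most $t/2$ in $\ker(WA)$ span at most $2k$ dimensions. We can therefore choose a set $J$ of $2k$ coordinates such that no nonzero vector of this span vanishes on all of $J$. Put $X_0=[M]\setminus J$. Vectors of $V(X_0)$ vanish on $J$, so the nonzero ones have weight greater than $t/2$. Remark 2.4 with $w=t/6$ gives at most $4m^2(M+2)$ witnesses.

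Let $X$ be a uniformly random subset of $X_0$ of size $d+k+1$. Then $r(X)\ge|X|-k>d$, so $X$ contains a witness. A fixed witness lies in $X$ with probability at most $(|X|/|X_0|)^{t/6}$. Hence
$$4m^2(M+2)\left(\frac{d+k+1}{M-2k}\right)^{t/6}\ge1,$$
which is the lower bound.

The upper bound is the decomposition of Dantzig and Wolfe [6]. Let $A_1$ consist of the first $t$ rows of $A$. An extreme ray of the pointed cone $\{(u,v)\ge0 : A_1(u-v)=0\}$ is determined by its support, which has at most $t+1$ elements. There are thus at most $(2M)^{t+1}$ extreme rays. Write $(u,v)$ as a nonnegative combination of them with coefficient vector $z$, take $N=0$, and impose the other $k-t$ equations as side constraints. ∎

**Remark 4.4** The constants in the exponents of Theorems 1.4 and 1.5 remain undetermined. We also do not know whether Theorem 1.3 continues to hold when a small linear number of side constraints is allowed. The dimension count above uses dense matrices.

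## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, and M. Joswig. Log-barrier interior point methods are not strongly polynomial. *SIAM J. Appl. Algebra Geom.*, 2:140–178, 2018.

[2] J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry.* Springer, Berlin, 1998.

[3] N. G. de Bruijn. Algebraic theory of Penrose's non-periodic tilings of the plane, I and II. *Indag. Math.*, 43:39–66, 1981.

[4] E. Cohen and N. Megiddo. Algorithms and complexity analysis for some flow problems. *Algorithmica*, 11:320–340, 1994. Statement numbers refer to the version of November 1991.

[5] D. Dadush, Z. K. Koh, B. Natura, N. Olver, and L. A. Végh. A strongly polynomial algorithm for linear programs with at most two nonzero entries per row or column. In *Proc. 56th ACM Symposium on Theory of Computing*, 2024. See also arXiv:2610.26073.

[6] G. B. Dantzig and P. Wolfe. Decomposition principle for linear programs. *Oper. Res.*, 8:101–111, 1960.

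[7] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *J. ACM*, 62(2), 2015.

[8] S. Fiorini and K. Pashkovich. Uncapacitated flow-based extended formulations. *Math. Prog.*, 153:117–131, 2015. arXiv:1306.3119.

[9] R. Hildebrand, R. Weismantel, and R. Zenklusen. Extension complexity lower bounds for mixed-integer extended formulations. In *Proc. 28th ACM-SIAM Symposium on Discrete Algorithms*, 2017. arXiv:1611.00707.

[10] S. M. Johnson. A new upper bound for error-correcting codes. *IRE Trans. Inform. Theory*, 8:203–207, 1962.

[11] Y. Li, J. Tang, and C. Fang. Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. arXiv:2612.15390, 2026.

[12] C. H. Norton, S. A. Plotkin, and É. Tardos. Using separation algorithms in fixed dimension. In *Proc. 1st ACM-SIAM Symposium on Discrete Algorithms*, pages 377–387, 1990.

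[13] T. Rothvoß. The matching polytope has exponential extension complexity. *J. ACM*, 64(6), 2017.

[14] M. Sipser and D. A. Spielman. Expander codes. *IEEE Trans. Inform. Theory*, 42:1710–1722, 1996.

[15] L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *Proc. 6th Symposium on Mathematical Foundations of Computer Science*, pages 162–176, 1977.

[16] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.*, 43:441–466, 1991.
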